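# Inference Based on Cluster Estimates: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Basak and Das (2026) estimate a clustered regression by averaging the least squares estimates of the individual clusters. Their main result is that this average is consistent and asymptotically normal, that its variance can be estimated consistently, and that the Wald test is valid, with either constant or random coefficients. We give a short, self-contained proof. One characteristic function yields normality and variance consistency together, and one moment lemma covers strong, semi-strong and weak dependence. No fourth moments of the cluster estimates are needed. As a supplement, we treat their superblock test.

**Key Words:** Cluster dependence, mean group estimator, self-normalized sums.

**JEL Classification:** C12, C13

## 1 Introduction

Survey and firm-level data often come in independent clusters of very unequal size. The usual theory for pooled least squares (Hansen and Lee, 2019; Djogbenou et al., 2019) requires that no cluster dominate the sample. One alternative is to fit the regression in each cluster and average the fits, as in Fama and MacBeth (1973), Pesaran and Smith (1995) and Ibragimov and Müller (2010).

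Dey, Basak and Das (2026), henceforth DBD, study this average as the number of clusters grows. We take their main theorem to be the validity of the resulting inference. They state it in four parts for constant coefficients (their Theorems 2.1–2.4) and in four parts for the random coefficients model of Swamy (1970) (their Theorems 3.1–3.4). For each model, they verify a Liapounov condition, expand the residuals into four terms, bound those terms by moment calculations, and finish with a continuity argument for matrix square roots. Much of this is done separately for three kinds of dependence.

In this paper, all eight statements are obtained from two short lemmas. The variance estimator is exactly the sample covariance of the cluster estimates, so every statistic is a function of one sum and one sum of squares. The first lemma finds the limit of this pair from its joint characteristic function. It needs neither a prior central limit theorem nor a law of large numbers. The second lemma supplies the single moment bound that the first one requires.

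The shorter argument also closes two gaps. DBD's proofs of variance consistency use fourth moments that their assumptions do not provide. Their proof of Theorem 2.4 invokes Theorem 2.2 without its rate condition. We need neither the fourth moments nor, for Theorem 2.4, the rate condition.

Several ingredients are old. The sample covariance form of the variance estimator is standard in the averaging literature cited above. The link between a normal limit and convergence of the sum of squares is due to Raikov (1938). Martsynyuk (2007, Theorem 3.1) proves a result close to our first lemma, by applying the Lindeberg–Feller theorem and then treating the sample covariance separately. The joint transform of a sum and a sum of squares was used by Logan et al. (1973), and our expansion of it is the familiar one from the proof of Lindeberg's theorem. The contribution here is the reduction to this one calculation, together with the interpolation in Lemma 2.2(iii), which makes it work under DBD's moment assumptions.

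Section 2 deals with constant parameters. Section 3 deals with varying parameters and contains the supplement on superblocks. Section 4 concludes, and the Appendix holds the proofs.

## 2 Model with Constant Parameters

Consider
$$Y_g=X_g\beta+\epsilon_g,\qquad g=1,\dots,G,\tag{1}$$
where $X_g$ is $N_g\times k$ and $k$ is fixed. Let $X$ collect all the regressors. Sizes and distributions may change with $G$, and limits are taken as $G\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $c,C$ for positive constants that do not depend on $g$ or $G$.

The three kinds of dependence enter only through the weights
$$a_g=1\ \ \text{(strong)},\qquad a_g=h(N_g)/N_g\ \ \text{(semi-strong)},\qquad a_g=1/N_g\ \ \text{(weak)},$$
where $h$ is positive, $h(N)\uparrow\infty$ and $h(N)=o(N)$. Thus $a_g\le C$. Put
$$A_G=\sum_g a_g,\qquad m_G=\frac{\max_g a_g}{A_G},\qquad \tau_g=1+\operatorname{tr}\big[(X_g'X_g/N_g)^{-1}\big].$$

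### 2.1 The Estimator and Its Limit Theory

Let $\hat\beta_g=(X_g'X_g)^{-1}X_g'Y_g$, $\hat{\bar\beta}=G^{-1}\sum_g\hat\beta_g$ and $e_g=Y_g-X_g\hat{\bar\beta}$. Define
$$w_g=(X_g'X_g)^{-1}X_g'\epsilon_g,\qquad V_G=\frac1G\sum_g\mathbb E[w_gw_g'].$$
Since $(X_g'X_g)^{-1}X_g'e_g=\hat\beta_g-\hat{\bar\beta}$, DBD's variance estimator is
$$\hat V_G=\frac1G\sum_g(X_g'X_g)^{-1}X_g'e_ge_g'X_g(X_g'X_g)^{-1}
=\frac1G\sum_g(\hat\beta_g-\hat{\bar\beta})(\hat\beta_g-\hat{\bar\beta})'.\tag{2}$$

We number the assumptions as DBD do, keeping only the parts we use. Fix $p>1$.

**Assumption 1.** $\mathbb E[\epsilon_g\mid X]=0$.

**Assumption 2.** The clusters $(X_g,\epsilon_g)$ are independent, and $\Omega_g=\mathbb E[\epsilon_g\epsilon_g'\mid X]$ satisfies $\lambda_{\max}(\Omega_g)\le CN_ga_g$.

**Assumption 3.** $\mathbb E\,\tau_g^p\le C$.

**Assumption 4.** $\mathbb E[|\epsilon_{gi}|^{2p}\mid X]\le C$ for all $i$.

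**Assumption 5.** $\lambda_{\min}(V_G)\ge cA_G/G$.

**Assumption 6.** $\mathbb E\|X_g'(\epsilon_g\epsilon_g'-\Omega_g)X_g\|^2\le CN_g^4a_g^2$.

Independence of whole clusters is DBD's sampling framework, and their use of Liapounov's theorem relies on it. Assumption 2 is only an upper bound, so it allows their mixtures of dependence types.

We establish three conclusions:
$$\sqrt G\,V_G^{-1/2}(\hat{\bar\beta}-\beta)\xrightarrow{d}N_k(0,I_k),\tag{N}$$
$$\|\hat V_G-V_G\|/\|V_G\|\xrightarrow{P}0,\tag{V}$$
$$G(R\hat{\bar\beta}-r)'(R\hat V_GR')^{-1}(R\hat{\bar\beta}-r)\xrightarrow{d}\chi^2_q\quad\text{under }H_0:R\beta=r.\tag{W}$$
Here $R$ is a fixed $q\times k$ matrix of rank $q$. A statistic may be defined arbitrarily when the matrix it inverts is singular.

**Theorem 2.1.** *Let Assumptions 1–3 hold in model (1).*

*(i) For any cluster sizes, $\mathbb E\|\hat{\bar\beta}-\beta\|^2\le CA_G/G^2=O(1/G)$.*

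*(ii) If Assumptions 4 and 5 hold and $G/A_G^p\to0$, then (N), (V) and (W) hold.*

*(iii) If Assumptions 5 and 6 hold and $m_G\to0$, then (N), (V) and (W) hold.*

Part (i) is DBD's Theorem 2.1 with its rates. Part (ii) contains their Theorem 2.2, where, as in their proof, $p$ is the exponent of the moment assumptions. Part (iii) contains their Theorems 2.3 and 2.4, and does not require Assumption 4.

**Remark 1.** Under strong dependence $A_G=G$ and $m_G=1/G$, so both size conditions are automatic. In the other two cases, DBD impose balance through their Lemma 2.2, which they list among their hypotheses. Its conclusion is $\sum_ga_g^2/A_G^2\to0$, and this ratio is at least $m_G^2$.

One can also check $m_G\to0$ directly. If at least $cG$ clusters have $a_g\ge c\max_ja_j$, then $m_G\le1/(c^2G)$. This covers the designs DBD consider: nearly balanced clusters, or a positive fraction of nearly balanced clusters with the rest much larger. As they do, we take $h(N)/N$ to have the same order for comparable sizes and no larger order for larger sizes.

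**Remark 2.** No weaker size condition suffices for (V). Take $k=1$, $X_g=\mathbf 1$ and $\epsilon_g\sim N(0,I+a_g\mathbf 1\mathbf 1')$, so that Assumptions 1–6 hold and $GV_G\le CA_G$. Let $j$ maximize $a_j$. Then $G\hat V_G\ge(\hat\beta_j-\hat{\bar\beta})^2$, and $\hat\beta_j-\hat{\bar\beta}$ is centered normal with variance at least $a_j/4$. Hence $\hat V_G/V_G$ dominates $c\,m_G$ times a $\chi_1^2$ variable, and (V) forces $m_G\to0$.

The theorem rests on the following two lemmas.

**Lemma 2.1.** *For each $G$, let $\xi_1,\dots,\xi_G$ be independent mean-zero vectors in $\mathbb R^k$, with $\Sigma=\sum_g\mathbb E[\xi_g\xi_g']$ positive definite. Let $\bar\xi$ be their average and $\hat\Sigma=\sum_g(\xi_g-\bar\xi)(\xi_g-\bar\xi)'$. Suppose that, for a fixed $s>1$,*
$$\lambda_{\min}(\Sigma)^{-s}\sum_g\mathbb E\|\xi_g\|^{2s}\to0.\tag{3}$$
*Then*
$$G\Sigma^{-1/2}\bar\xi\xrightarrow{d}N_k(0,I_k),\qquad
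\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\xrightarrow{P}I_k,\qquad
G^2(R\bar\xi)'(R\hat\Sigma R')^{-1}R\bar\xi\xrightarrow{d}\chi_q^2 .$$

**Lemma 2.2.** *Let Assumptions 1–3 hold. Then:*

*(i) $\mathbb E[\|w_g\|^2\mid X]\le Ca_g\tau_g$.*

*(ii) Under Assumption 4, $\mathbb E\|w_g\|^{2p}\le C$.*

*(iii) Under Assumption 6, $\mathbb E\|w_g\|^{2s}\le Ca_g^s$, where $s=1+\frac{p-1}{p+3}$.*

See the Appendix for the proofs of both lemmas and of the theorem.

## 3 Model with Varying Parameters

### 3.1 Cluster-Specific Random Coefficients

Now let
$$Y_g=X_g(\beta+u_g)+\epsilon_g,\qquad g=1,\dots,G.\tag{4}$$
The estimators $\hat{\bar\beta}$ and $\hat V_G$ are unchanged, and identity (2) still holds.

**Assumption 7.** The triples $(X_g,\epsilon_g,u_g)$ are independent across $g$, and $u_g$ is independent of $(X_g,\epsilon_g)$.

**Assumption 8.** $\mathbb E u_g=0$ and $\operatorname{Var}(u_g)=\Delta$, a fixed positive definite matrix.

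**Assumption 9.** $\mathbb E\|u_g\|^{2p}\le C$.

We read Assumption 9 uniformly in $g$, as DBD do in their proof. If Assumptions 3, 4 and 9 hold with different exponents, take $p$ to be the smallest.

**Theorem 3.1.** *In model (4), let Assumptions 1–3, 7 and 8 hold, with any cluster sizes and any of the three kinds of dependence. Then $\mathbb E\|\hat{\bar\beta}-\beta\|^2\le C/G$. If Assumptions 4 and 9 also hold, then (N), (V) and (W) hold with $V_G$ replaced by $V_G^*=V_G+\Delta$.*

This contains DBD's Theorems 3.1–3.4, and does not require Assumption 5. Its proof, in the Appendix, completes the proof of the main theorem.

### 3.2 Parameter Constancy Across Superblocks

This subsection is a supplement and is not needed above. Partition the clusters into superblocks $\mathcal B_1,\dots,\mathcal B_D$ containing $P_1,\dots,P_D$ clusters, and let $P=\min_lP_l$. Define
$$\tilde\beta_l=\frac1{P_l}\sum_{g\in\mathcal B_l}\hat\beta_g,\qquad
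\tilde V_l=\frac1{P_l^2}\sum_{g\in\mathcal B_l}(\hat\beta_g-\tilde\beta_l)(\hat\beta_g-\tilde\beta_l)'.$$
DBD test the constancy of the coefficients with a dispersion statistic of the type studied by Pesaran and Yamagata (2008):
$$T_{SB}=\sum_l(\tilde\beta_l-\hat{\bar\beta})'\tilde V_l^{-1}(\tilde\beta_l-\hat{\bar\beta}),\qquad Z=\frac{T_{SB}-kD}{\sqrt{2kD}}.$$

**Theorem 3.2.** *In model (1), let Assumptions 1 and 2 hold. Suppose that for some $a=a(G)>0$, uniformly in $g$ and $l$,*
$$\lambda_{\min}(\operatorname{Var}\tilde\beta_l)\ge ca/P_l,\qquad \mathbb E\|w_g\|^4\le Ca^2.\tag{5}$$
*If $D\to\infty$ and $D/P\to0$, then $Z\xrightarrow{d}N(0,1)$.*

**Remark 3.** DBD's Theorem 3.5 concerns nearly balanced clusters, for which all the $a_g$ have a common order $a$. The first bound in (5) is then part of their Assumption 10. Their proof uses $\mathbb E\tau_g^4\le C$ and Assumption 6 conditionally on $X$, and these give the second bound by inequality (7) below. For nonrandom regressors, both are consequences of Assumptions 3 and 6. For random regressors they go beyond the stated hypotheses, and the next result shows that some addition is unavoidable.

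**Result 3.1.** *There is a triangular array satisfying the stated hypotheses of DBD's Theorem 3.5, with $p=11/10$, for which $Z\xrightarrow{P}\infty$ under the null.*

Both statements are proved at the end of the Appendix.

## 4 Conclusion

Inference based on the average of cluster estimates requires only the ratio in (3) to vanish. The model and the kind of dependence matter only when that ratio is bounded, which takes one line in each case. The superblock test adds up a growing number of studentized statistics, and it does need a stronger moment condition. DBD's results on pooled least squares concern a different estimator and have not been revisited here.

## 5 Appendix

**Proof of Lemma 2.1**

Put $z_g=\Sigma^{-1/2}\xi_g$, $S=\sum_gz_g$ and $Q=\sum_gz_gz_g'$. Then $\mathbb EQ=I_k$, and $L=\sum_g\mathbb E\|z_g\|^{2s}\to0$ by (3).

Fix $t\in\mathbb R^k$ and a real symmetric matrix $B$. With $H=iB-tt'/2$, write
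$$f(z)=\exp(it'z+iz'Bz)=1+it'z+z'Hz+\rho(z).$$
The remainder is $O(\|z\|^3)$ near zero by Taylor's theorem, and it is $O(\|z\|^2)$ everywhere because $|f|=1$. So for each $\delta>0$ there is a $C_\delta$ with $|\rho(z)|\le\delta\|z\|^2+C_\delta\|z\|^{2s}$ for all $z$.

Let $d_g=\mathbb Ef(z_g)-1$. Since $\mathbb Ez_g=0$ and $\mathbb EQ=I_k$,
$$\Big|\sum_gd_g-\operatorname{tr}H\Big|\le\delta k+C_\delta L,$$
and therefore $\sum_gd_g\to\operatorname{tr}H$. Also $|d_g|\le C\,\mathbb E\|z_g\|^2\le CL^{1/s}$, so $\sum_g|d_g|^2\le CkL^{1/s}\to0$. By independence and $\log(1+d)=d+O(|d|^2)$,
$$\mathbb E\exp\big(it'S+i\operatorname{tr}(BQ)\big)=\prod_g(1+d_g)\to e^{\operatorname{tr}H}=\exp\big(-\|t\|^2/2+i\operatorname{tr}B\big).$$
The limit is the characteristic function of a standard normal vector paired with the constant $I_k$. Lévy's continuity theorem gives both $S\xrightarrow{d}N_k(0,I_k)$ and $Q\xrightarrow{P}I_k$.

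It follows that
$$W:=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=Q-SS'/G\xrightarrow{P}I_k,\qquad G^2\bar\xi'\hat\Sigma^{-1}\bar\xi=S'W^{-1}S\xrightarrow{d}\chi_k^2.$$
For general $R$, apply this to the vectors $R\xi_g$. They satisfy (3), because $\|R\xi_g\|\le\|R\|\|\xi_g\|$ and $\lambda_{\min}(R\Sigma R')\ge\lambda_{\min}(RR')\lambda_{\min}(\Sigma)$. ∎

**Proof of Lemma 2.2**

Let $M=(X_g'X_g)^{-1}X_g'$. Then $w_g=M\epsilon_g$ and $\|M\|^2=\operatorname{tr}[(X_g'X_g)^{-1}]\le\tau_g/N_g$.

(i) We have $\mathbb E[\|w_g\|^2\mid X]=\operatorname{tr}(M\Omega_gM')\le\lambda_{\max}(\Omega_g)\|M\|^2\le Ca_g\tau_g$.

(ii) By Jensen's inequality,
$$\|w_g\|^{2p}\le\tau_g^p\big(\|\epsilon_g\|^2/N_g\big)^p\le\tau_g^p\,N_g^{-1}\sum_i|\epsilon_{gi}|^{2p}.$$
Take expectations, first given $X$, and use Assumptions 4 and 3.

(iii) Put $y=\|w_g\|^2/a_g$ and $F=X_g'(\epsilon_g\epsilon_g'-\Omega_g)X_g$. Then
$$\|w_g\|^2-\mathbb E[\|w_g\|^2\mid X]=\operatorname{tr}\big[(X_g'X_g)^{-2}F\big]\le(\tau_g/N_g)^2\|F\|.\tag{6}$$
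Together with (i), this gives
$$y\le C\tau_g+\tau_g^2\,\frac{\|F\|}{N_g^2a_g}.\tag{7}$$
Since $\tau_g\ge1$, Assumption 6 yields $\mathbb E[y^2\tau_g^{-4}]\le C$. Part (i) also yields $\mathbb E[y\tau_g^{p-1}]\le C\,\mathbb E\tau_g^p\le C$. With $\theta=(p-1)/(p+3)$, the powers of $\tau_g$ cancel in
$$y^{1+\theta}=(y\tau_g^{p-1})^{1-\theta}(y^2\tau_g^{-4})^{\theta}\le y\tau_g^{p-1}+y^2\tau_g^{-4}.$$
Hence $\mathbb Ey^{1+\theta}\le C$. ∎

**Proof of Theorem 2.1**

The vectors $\xi_g=\hat\beta_g-\beta=w_g$ are independent with mean zero. By Lemma 2.2(i),
$$\mathbb E\|\hat{\bar\beta}-\beta\|^2=G^{-2}\sum_g\mathbb E\|w_g\|^2\le CA_G/G^2,$$
which is (i).

In the notation of Lemma 2.1, $\Sigma=GV_G$, and $\hat\Sigma=G\hat V_G$ by (2). The three conclusions of that lemma thus give (N), (V) and (W). For (V), note that $\|\hat V_G-V_G\|\le\|V_G\|\,\|V_G^{-1/2}\hat V_GV_G^{-1/2}-I_k\|$.

It remains to check (3). Assumption 5 gives $\lambda_{\min}(\Sigma)\ge cA_G$. In case (ii), take $s=p$. By Lemma 2.2(ii), the ratio in (3) is at most $CG/A_G^p\to0$. In case (iii), take $s$ from Lemma 2.2(iii). The ratio is then at most $C\sum_g(a_g/A_G)^s\le Cm_G^{s-1}\to0$. ∎

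**Proof of Theorem 3.1**

Now $\xi_g=\hat\beta_g-\beta=w_g+u_g$. These vectors are independent with mean zero, $\Sigma=G(V_G+\Delta)$, and again $\hat\Sigma=G\hat V_G$. By Lemma 2.2(i), $\mathbb E\|\hat{\bar\beta}-\beta\|^2=\operatorname{tr}(V_G+\Delta)/G\le C/G$.

By Lemma 2.2(ii) and Assumption 9, $\mathbb E\|\xi_g\|^{2p}\le C$. Since $\lambda_{\min}(\Sigma)\ge G\lambda_{\min}(\Delta)$, the ratio in (3) with $s=p$ is at most $CG^{1-p}\to0$. Lemma 2.1 applies as before. ∎

*The main theorem is now proved. The remaining proofs concern only Section 3.2.*

**Proof of Theorem 3.2**

The statistic is unchanged when all the $w_g$ are divided by $\sqrt a$, so assume $a=1$. Let $\Sigma_l=\sum_{g\in\mathcal B_l}\mathbb E[w_gw_g']$, and put $z_g=\Sigma_l^{-1/2}w_g$ for $g\in\mathcal B_l$. By (5), $\lambda_{\min}(\Sigma_l)\ge cP_l$ and $\mathbb E\|z_g\|^4\le C/P_l^2$. Define
$$S_l=\sum_{g\in\mathcal B_l}z_g,\qquad W_l=\sum_{g\in\mathcal B_l}z_gz_g'-\frac{S_lS_l'}{P_l},\qquad b_l=P_l\Sigma_l^{-1/2}(\hat{\bar\beta}-\beta).$$
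Then $T_{SB}=\sum_l(S_l-b_l)'W_l^{-1}(S_l-b_l)$.

*Step 1: the leading term.* Let $\Lambda_g=\mathbb E[z_gz_g']$, so that $\sum_{g\in\mathcal B_l}\Lambda_g=I_k$. With sums over $\mathcal B_l$, and uniformly in $l$,
$$\mathbb E\|S_l\|^4=\sum_g\mathbb E\|z_g\|^4+\sum_{g\ne j}\big[\operatorname{tr}\Lambda_g\operatorname{tr}\Lambda_j+2\operatorname{tr}(\Lambda_g\Lambda_j)\big]=k^2+2k+O(1/P).$$
So the independent variables $U_l=\|S_l\|^2-k$ have mean zero and variance $2k+O(1/P)$.

Fix $\delta>0$, and let $l=l(G)$ maximize $\mathbb E[U_l^2\mathbf 1\{|U_l|>\delta\sqrt D\}]$. Lemma 2.1 with $s=2$, applied to this superblock, gives $U_l^2\xrightarrow{d}(\chi_k^2-k)^2$. Nonnegative variables that converge in distribution, and whose means converge to the finite mean of the limit, are uniformly integrable (Billingsley, 1999, Theorem 3.6). The maximum therefore tends to zero. This implies Lindeberg's condition, and Lindeberg's theorem gives $\sum_lU_l/\sqrt{2kD}\xrightarrow{d}N(0,1)$.

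*Step 2: the centering.* We have $\|\hat{\bar\beta}-\beta\|^2=O_P(1/G)$ and $\sum_l\|P_l\Sigma_l^{-1/2}\|^2\le CG$. Hence $\sum_l\|b_l\|^2=O_P(1)$. The $S_l$ are independent with mean zero and variance $I_k$, so
$$\sum_lb_l'S_l=(\hat{\bar\beta}-\beta)'\sum_lP_l\Sigma_l^{-1/2}S_l=O_P(G^{-1/2})\,O_P(G^{1/2})=O_P(1).$$
Thus $\sum_l\|S_l-b_l\|^2=\sum_l\|S_l\|^2+O_P(1)$ and $\sum_l\|S_l-b_l\|^4=O_P(D)$.

*Step 3: the estimated variances.* By independence,
$$\mathbb E\|W_l-I_k\|^2\le2\sum_{g\in\mathcal B_l}\mathbb E\|z_g\|^4+2\,\mathbb E\|S_l\|^4/P_l^2\le C/P.$$
So $\sum_l\|W_l-I_k\|^2=O_P(D/P)=o_P(1)$. When this sum is at most $1/4$, we have $\|W_l^{-1}-I_k\|\le2\|W_l-I_k\|$ for every $l$. The Cauchy–Schwarz inequality then gives
$$\Big|T_{SB}-\sum_l\|S_l-b_l\|^2\Big|\le2\Big(\sum_l\|W_l-I_k\|^2\Big)^{1/2}\Big(\sum_l\|S_l-b_l\|^4\Big)^{1/2}=o_P(\sqrt D).$$
The three steps together prove the theorem. ∎

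**Proof of Result 3.1**

Take $k=N_g=1$, $P_l=P\ge4$ and $D=\lfloor\sqrt P\rfloor$. Independently, each cluster is *exceptional* with probability $P^{-11/10}$.

- An ordinary cluster has $X_g=1$ and $\epsilon_g=\pm1$ with equal probabilities.
- An exceptional cluster has $X_g=P^{-1/2}$ and $\epsilon_g$ distributed as $\eta$, where $\eta=2$ with probability $1/5$ and $\eta=-1/2$ otherwise.

Then $\mathbb E[\epsilon_g\mid X]=0$, $\Omega_g=1$, $\mathbb EX_g^{-2p}\le2$ and $1\le\mathbb Ew_g^2\le2$. Also $X_g$ and $\epsilon_g$ are bounded. So DBD's Assumptions 1–6 and 10 hold, and the expression in their Assumption 11 is of order $D^{-1/2}$. Each $\tilde V_l$ is consistent by Theorem 2.1, as their Lemma 3.1 requires.

In superblock $l$, let $J_l=\sum w_g$, $H_l=\sum w_g^2\ge P$ and $\Theta_l=J_l^2/H_l$. Let $K$ be the number of exceptional clusters there. Given $K$, every cross term of $\Theta_l$ that involves an ordinary cluster has mean zero by symmetry. Hence $\mathbb E[\Theta_l\mid K]=1$ for $K\le1$. With $\eta_1,\eta_2$ independent copies of $\eta$,
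$$\mathbb E[\Theta_l\mid K=2]\to1+2\,\mathbb E\frac{\eta_1\eta_2}{1+\eta_1^2+\eta_2^2}=1+\frac8{63}.$$
Since $\mathbb P(K=2)\sim P^{-1/5}/2$, $\mathbb P(K\ge3)\le P^{-3/10}$ and $\Theta_l\ge0$, we get $\mathbb E\Theta_l\ge1+cP^{-1/5}$ for large $P$.

If $J_l^\circ$ denotes the sum over the ordinary clusters, Cauchy–Schwarz gives $\Theta_l\le2(J_l^\circ)^2/P+2K$. Therefore $\mathbb E\Theta_l^2\le C$.

Finally, put $\bar J=D^{-1}\sum_lJ_l=O_P(\sqrt{P/D})$, and note that $\sum_l|J_l|=O_P(D\sqrt P)$. With probability tending to one, no $\tilde V_l$ vanishes, and then
$$T_{SB}=\sum_l\frac{(J_l-\bar J)^2}{H_l-J_l^2/P}\ge\sum_l\Theta_l-\frac{2|\bar J|}{P}\sum_l|J_l|\ge D+cDP^{-1/5}-O_P(\sqrt D).$$
Thus $Z\ge cP^{1/20}-O_P(1)$, which diverges. ∎
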